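\documentclass[a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xt}{\tilde{x}}
\DeclareMathOperator{\sys}{sys}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Only Euclidean Norms Guarantee the Convergence of the Hegselmann-Krause Dynamics on Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In $\IR^d$, Hegselmann-Krause systems with a common influence radius converge whatever the norm that measures distances.
We show that on tori convergence characterizes the Euclidean norms.
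For every other norm, every flat torus, every small enough radius and every large enough number of agents, there is a nonempty open set of initial positions from which all agents travel around the torus forever.
For the Euclidean norm the positions converge, but already in dimension two the influence graph may change infinitely often.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine the norms for which all Hegselmann-Krause (HK) systems on a torus converge.
Convergence on the circle was proved by Hegarty, Martinsson, and Wedin~\cite{HMW} and by Charron-Bost, F\"ugger, and Nowak~\cite{CFN}.
Both proofs have three steps: (1) a Lyapunov function bounds the quadratic kinetic energy, (2) the influence graph stabilizes, and (3) the moves then decay exponentially.
In~\cite[Section~4]{HMW} it is asked whether this extends to tori of higher dimension, which model opinions on several cyclic issues.
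The question depends on a choice of norm, and the introduction of~\cite{HMW} points out that for opinions the maximum norm may be more natural than the Euclidean one.

In $\IR^d$ this choice has no bearing on convergence, which follows from the symmetry of the influence relation~\cite{Lor05,Mor05}.
On a torus it decides the matter.
Call a norm \emph{Euclidean} if it comes from an inner product, and let $\sys(\Lambda)$ be the least norm of a nonzero vector of the lattice~$\Lambda$.
We write $x_i(t)\in\IR^d$ for the lifted position of agent~$i$, as defined below.

\begin{thm}\label{thm:main}
For every non-Euclidean norm on $\IR^d$ there is a constant $R$ with the following property.
Let $\Lambda$ be a lattice, let $0<r\leq \sys(\Lambda)/R$, and let $n$ be large enough in terms of the norm, $\Lambda$ and~$r$.
Then there are a vector $v\neq0$ and a nonempty open set of initial positions of $n$ agents from which the HK dynamics on $\IR^d/\Lambda$ with radius $r$ satisfies
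$$x_i(t)=tv+O(1)\qquad\text{for every agent } i .$$
On the torus, each of these trajectories approaches a nonconstant periodic orbit exponentially fast.
No agent converges, and the influence graph changes infinitely often.
\end{thm}

The agents are identical and influence is symmetric, and yet the whole population drifts in one direction forever.
No smoothness or strict convexity is assumed, and the norm may be arbitrarily close to a Euclidean one.
For Euclidean norms, standard arguments give convergence (Section~\ref{sec:lyapunov}), and we obtain a dichotomy.

\begin{cor}\label{cor:dichotomy}
For any norm on $\IR^d$ and any lattice $\Lambda$, the following are equivalent.
\begin{enumerate}[(i)]
\item The norm is Euclidean.
\item Every HK system on $\IR^d/\Lambda$, with any radius $r<\sys(\Lambda)/2$, converges.
\item Every such system has finite quadratic kinetic energy.
\end{enumerate}
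\end{cor}

Thus step~(1) extends exactly to the Euclidean norms.
Step~(2) does not extend even to these: Section~\ref{sec:graph} gives $24$ agents on a Euclidean two-dimensional torus whose influence graph alternates forever.
It also gives an orbit of period eight with four agents in the maximum norm.

The proof of Theorem~\ref{thm:main} is based on \emph{waves}, which are configurations that one step of the dynamics permutes and translates (Section~\ref{sec:waves}).
In Section~\ref{sec:rotation} we show that every non-Euclidean plane has three directions along which attractions can be combined into a rotation.
The main difficulty is to produce these attractions with agents that themselves obey the HK rule and feel the reaction.
We do so in Section~\ref{sec:construction}, by means of three chains of agents stretched around the torus.
Section~\ref{sec:conclusion} transfers the resulting wave to all large tori.
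In Section~\ref{sec:unroll} we use the unrolling argument of~\cite{CFN} to deduce that the usual energy inequality in $\IR^d$ has no analogue, with a bounded pair potential of finite range, for any non-Euclidean norm.

The closest examples of non-convergence that we know of rely on asymmetric influence.
Etesami and Touri~\cite{ET} found a periodic orbit on the line with unequal radii.
Proskurnikov and Zabarianska~\cite{PZ} made one agent cycle among four stationary agents of smaller radius, in dimension $d\geq3$, for a class of norms containing all $\ell_q$ with $q\neq2$; they also showed that their mechanism cannot work in the plane.
Convergent systems whose graphs do not stabilize were given for heterogeneous variants by Chazelle~\cite{Cha12} and by Hegarty, Ognissanti, and Wedin~\cite{HOW}.

\subsection*{Notation}
\subsubsection*{The torus}
Fix a norm $\|\cdot\|$ on $\IR^d$, a lattice $\Lambda$ of full rank, and a radius $r$ with $0<2r<\sys(\Lambda)$.
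We represent points of $\IR^d/\Lambda$ by points of $\IR^d$, at distance $\delta(x,y)=\min_{\gamma\in\Lambda}\|y+\gamma-x\|$.
In a configuration $x=(x_1,\dots,x_n)$, agents $i$ and $j$ are \emph{linked}, written $j\sim i$, if $\delta(x_i,x_j)\leq r$.
There is then a unique \emph{shift} $\gamma_{ij}\in\Lambda$ with $\|x_j+\gamma_{ij}-x_i\|\leq r$, and $\gamma_{ji}=-\gamma_{ij}$.
The links, including the loops $i\sim i$, form the \emph{influence graph}.

\subsubsection*{The HK dynamics on the torus}
Given masses $m_i>0$, let
\begin{equation}\label{eq:hk}
F_i(x)=\frac1{D_i}\sum_{j\sim i}m_j\,(x_j+\gamma_{ij}),\qquad D_i=\sum_{j\sim i}m_j .
\end{equation}
The \emph{HK dynamics} is $x(t+1)=F(x(t))$ with all masses equal to~$1$.
Its projection to the torus does not depend on the representatives.
Other masses are only a tool: an agent of integer mass $m$ behaves like $m$ coinciding agents, and multiplying all masses by a constant has no effect.
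Every move has norm at most~$r$, so its norm equals the distance moved on the torus.
The quadratic kinetic energy is $K_2=\sum_t\sum_i\|x_i(t+1)-x_i(t)\|^2$.

Let $P$ be the stochastic matrix with $P_{ij}=m_j/D_i$ if $j\sim i$ and $P_{ij}=0$ otherwise, and let $\pi_i=m_iD_i$.
For $j\sim i$, the \emph{force} exerted by $j$ on $i$ is $m_im_j(x_j+\gamma_{ij}-x_i)$.
The total force on $i$ is $\pi_i(F_i(x)-x_i)$.
Forces come in opposite pairs, so
\begin{equation}\label{eq:momentum}
\sum_i\pi_i\,\big(F_i(x)-x_i\big)=0 .
\end{equation}
By scaling we take $r=1$, unless stated otherwise.

\section{Lyapunov function}\label{sec:lyapunov}

We first treat the Euclidean case, which needs no new idea.
We combine the energy inequality of~\cite{RMF08}, used on the circle in~\cite{HMW,CFN}, with a gradient inequality in the manner of \L ojasiewicz.
See~\cite{YT} for this method in the related setting of blurring mean shift.

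\begin{prop}\label{prop:euclid}
If the norm is Euclidean, then every HK system with $n$ agents on $\IR^d/\Lambda$ satisfies $K_2\leq n^2/4$ and converges exponentially fast.
\end{prop}

\begin{proof}
Let $W(y)=\sum_{i,j}\min(1,\delta(y_i,y_j)^2)$.
Using the links and shifts at time~$t$, define
$$W_t(y)=\sum_i\sum_{j\sim i}\|y_j+\gamma_{ij}-y_i\|^2+\#\{(i,j): j\not\sim i\}.$$
Then $W\leq W_t$, with equality at $x(t)$.
Put $\Delta=x(t+1)-x(t)$ and $k(t)=\sum_i\|\Delta_i\|^2$.
The gradient of $W_t$ at $x(t)$ has components $-4D_i\Delta_i$, so
$$W_t(x(t+1))-W_t(x(t))=-4\sum_iD_i\|\Delta_i\|^2+\sum_i\sum_{j\sim i}\|\Delta_j-\Delta_i\|^2=-\sum_i\sum_{j\sim i}\|\Delta_i+\Delta_j\|^2 .$$
Keeping only the terms with $j=i$, we get
\begin{equation}\label{eq:descent}
W(x(t))-W(x(t+1))\geq4k(t).
\end{equation}
Hence $K_2\leq n^2/4$, $k(t)\to0$, and $W(x(t))$ decreases to a limit $W_\infty$.

Changing the representatives only translates the variable of $W_t$, and we may choose them in a bounded set.
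So, up to translation, there are finitely many polynomials $W_t$.
Each is quadratic and bounded below, and therefore exceeds its minimum $w_t$ by at most a constant times the squared norm of its gradient.
It follows that $w_t$ takes finitely many values and that $0\leq W(x(t))-w_t\leq Ck(t)$ for some constant~$C$.
Consequently $w_t=W_\infty$ for all large~$t$.
For these~$t$,
$$W(x(t))-W_\infty\leq\frac C4\,\big(W(x(t))-W(x(t+1))\big).$$
Thus $W(x(t))-W_\infty$ decays exponentially, and so does $k(t)$ by~\eqref{eq:descent}.
\end{proof}

\section{Topological changes}\label{sec:graph}

The preceding proof does not go through the stability of the influence graph, and it could not.
As in~\cite{Cha12,HOW}, our example is a damped oscillation around a configuration in which some distances are exactly~$1$.

\begin{thm}\label{thm:switch}
On $\IR^2/(4\IZ\times\frac{18}5\IZ)$ with the standard Euclidean norm and radius~$1$, there is an HK system with $24$ agents in which some link is present exactly at the even times.
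\end{thm}

\begin{proof}
For $i,j\in\IZ/4\IZ$, place an agent $(i,j)$ at $\big(i,\frac9{10}j+(-1)^iy_j\big)$, where
$$(y_0,y_1,y_2,y_3)=\eta\,(0,1,-2,1),\qquad 0<|\eta|\leq1/100 .$$
Place eight extra agents at $\big(i+\frac12,\frac9{10}j\big)$ with $j\in\{1,3\}$.

Agent $(i,j)$ is linked to $(i,j\pm1)$.
It is linked to $(i\pm1,j)$ if and only if $y_j=0$, that is, $j=0$.
An extra agent is linked to $(i,j)$, to $(i+1,j)$, and to the two nearest extra agents of its row.
Since $\frac14+0.88^2>1$, there are no other links apart from loops.

By symmetry, the horizontal coordinates and the extra agents do not move.
The new offsets are $(-1)^iy_j'$ with
$$y_0'=\frac{\eta+\eta}5,\qquad y_1'=y_3'=\frac{\eta-2\eta}5,\qquad y_2'=\frac{\eta-2\eta+\eta}3 ,$$
that is, $y'=-\frac\eta5(-2,1,0,1)$.
This is the initial pattern shifted by two rows, with $-\eta/5$ in place of~$\eta$.
By induction, $(0,0)$ and $(1,0)$ are linked exactly at the even times.
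\end{proof}

In the maximum norm, the oscillation need not be damped.

\begin{prop}\label{prop:four}
Let $a=(12,6)$ and $b=(-6,12)$.
On $\IR^2/(2a\IZ+2b\IZ)$ with the maximum norm and $r=41/4$, the four agents $a,\,b,\,a/3,\,-a/3$ have an orbit of period eight.
\end{prop}

\begin{proof}
We have $\sys(\Lambda)=24>2r$ and $\delta(a,b)=18>r$.
A configuration $(a,b,u,-u)$ is symmetric about $0$, $a$ and~$b$, so it keeps this form and its first two agents do not move.
For $u=a/3=(4,2)$, the distances from $u$ to $-u,a,b$ are $8,8,10$, so $u$ moves to $(a+b)/4=(\frac32,\frac92)$.
The three distances are then $9,\frac{21}2,\frac{15}2$, so $u$ moves to $b/3$.
In two steps $u$ has made a quarter turn.
The quarter turn preserves the norm and the lattice, and exchanges $a$ and $b$ on the torus, so the motion repeats.
\end{proof}

This example uses the corners and the symmetries of the square.
For a general norm we replace its few large jumps by many small ones.

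\section{Waves}\label{sec:waves}

A \emph{wave} on $\IR^d/\Lambda$, where $\sys(\Lambda)>2$, consists of masses $m_i$, a configuration~$x$, a permutation $\sigma$ of the agents, and a \emph{velocity} $v\in\IR^d$ such that:
\begin{enumerate}[(W1)]
\item $\sigma$ has a fixed point, and for all $i$ we have $m_{\sigma(i)}=m_i$ and $\|x_{\sigma(i)}-x_i\|<1$;
\item $F_i(x)=x_{\sigma(i)}+v$ for all $i$;
\item the influence graph is connected, and $\|x_j+\gamma-x_i\|\neq1$ for all $i,j$ and all $\gamma\in\Lambda$.
\end{enumerate}
The map $F$ commutes with translations and with mass-preserving permutations, so the trajectory of a wave is
\begin{equation}\label{eq:wave}
x_i(t)=x_{\sigma^t(i)}+tv .
\end{equation}

\begin{lem}\label{lem:linear}
Let $P$ be the matrix of a connected influence graph, $\sigma$ a permutation, and $i_0$ an agent.
For every $y\in\IR^n$, the system
$$e_{\sigma(i)}+v-(Pe)_i=y_i\quad(1\leq i\leq n),\qquad e_{i_0}=0$$
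has a unique solution $(e,v)\in\IR^n\times\IR$.
\end{lem}

\begin{proof}
The system is square, so it suffices to consider $y=0$.
Let $Q$ be the stochastic matrix whose row $\sigma(i)$ is row $i$ of~$P$.
Its graph has an arc $\sigma(i)\to j$ whenever $j\sim i$, and in particular an arc $\sigma(i)\to i$.
Going backwards around a cycle of $\sigma$, we get from $i$ to $\sigma(i)$, and from there to any $j\sim i$.
Hence $Q$ is irreducible.
The system reads $e_i+v=(Qe)_i$.
A largest entry of $e$ gives $v\leq0$ and a smallest one gives $v\geq0$.
So $e=Qe$, whence $e$ is constant and therefore zero.
\end{proof}

\begin{prop}\label{prop:persist}
Consider a wave with nonzero velocity.
After any small enough perturbation of a basis of $\Lambda$ and of the masses that preserves the equalities $m_{\sigma(i)}=m_i$, there is still a wave with nonzero velocity.
\end{prop}

\begin{proof}
Translate so that $x_{i_0}=0$.
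Keep $\sigma$, the links, and the integer coordinates of the shifts.
Condition (W2) becomes
\begin{equation}\label{eq:linearwave}
x_{\sigma(i)}+v-(Px)_i=\sum_{j\sim i}P_{ij}\gamma_{ij}.
\end{equation}
By Lemma~\ref{lem:linear}, applied to each coordinate, the solution $(x,v)$ depends continuously on the basis and the masses.
By (W3), for a small perturbation it has exactly the links and shifts that we kept.
The remaining requirements are open conditions.
\end{proof}

\section{Rotations in a non-Euclidean plane}\label{sec:rotation}

In this section and the next, $E$ is a real plane with a non-Euclidean norm.
A unit vector $b$ is \emph{smooth} if the norm is differentiable at~$b$.
The differential $\nu_b$ is then a linear form with $\nu_b(b)=1$ and $\nu_b\leq\|\cdot\|$.
We use three standard facts on convex curves.
All but countably many unit vectors are smooth.
The map $b\mapsto\nu_b$ is continuous on the smooth ones.
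At a non-smooth unit vector, it has two distinct one-sided limits.

Given smooth vectors $b_1,b_2,b_3$, write $\nu_k=\nu_{b_k}$ and $J_{kl}=\nu_k(b_l)$.
For $\lambda\in\IR^3$, define a linear map of $E$ by
$$A_\lambda u=\sum_{k=1}^3\lambda_k\,\nu_k(u)\,b_k .$$
From $2\det A_\lambda=(\tr A_\lambda)^2-\tr (A_\lambda^2)$ we obtain
\begin{equation}\label{eq:trdet}
\tr A_\lambda=\sum_k\lambda_k,\qquad\det A_\lambda=\sum_{k<l}\lambda_k\lambda_l\,(1-J_{kl}J_{lk}).
\end{equation}

\begin{prop}\label{prop:triple}
There are smooth vectors $b_1,b_2,b_3$ such that
\begin{enumerate}[(a)]
\item $0$ lies in the interior of the triangle $b_1b_2b_3$;
\item $\|b_k-b_l\|>1$ for $k\neq l$;
\item $A_\lambda$ has non-real eigenvalues for some $\lambda$ with positive entries.
\end{enumerate}
\end{prop}

The two cases of the proof reflect whether or not orthogonality in $E$ is symmetric; planes where it is are known as Radon planes, see~\cite{MS06}.
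The second case rests on the following computation, whose hypothesis is the failure of Kolmogorov's cycle criterion for reversibility.

\begin{claim}\label{claim:cycle}
Suppose that $J_{kl}<0$ for all $k\neq l$.
Then $J_{kl}J_{lk}<1$ for $k\neq l$.
If moreover $\Pi=J_{12}J_{23}J_{31}$ differs from $\Pi'=J_{21}J_{32}J_{13}$, then (c) holds.
\end{claim}

\begin{proof}
For $\{k,l,m\}=\{1,2,3\}$, put $p_k=J_{lm}J_{ml}>0$ and $w_k=1-p_k$.
The matrix $J$ has rank at most two, and $\det J=0$ reads
$$1-p_1-p_2-p_3=-\Pi-\Pi'>0 .$$
So the $w_k$ are positive, and so are the numbers $\lambda_k=w_k(w_l+w_m-w_k)$.
Let $H=\sum_k\lambda_k=2\sum_{k<l}w_kw_l-\sum_kw_k^2$.
By~\eqref{eq:trdet}, $\tr A_\lambda=H$ and $\det A_\lambda=w_1w_2w_3H$.
Expanding, and using $p_1p_2p_3=\Pi\Pi'$, we find
$$4w_1w_2w_3-H=(1-p_1-p_2-p_3)^2-4p_1p_2p_3=(\Pi-\Pi')^2 .$$
Hence $4\det A_\lambda-(\tr A_\lambda)^2=H(\Pi-\Pi')^2>0$.
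\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triple}]
Note that $J_{kl}<0$ implies $\|b_k-b_l\|\geq\nu_k(b_k-b_l)>1$.

\smallskip
\emph{Case 1: there are smooth $b_1,b_2$ with $J_{12}J_{21}<0$.}
These vectors are independent, and we may assume $J_{12}<0<J_{21}$.
Let $b_3$ be a smooth positive multiple of $-b_1-\eta b_2$, with $\eta>0$ small.
Then (a) holds, and so does (b) because $J_{12},J_{13},J_{23}<0$.
For $\lambda=(1,1,0)$ the trace is $2$ and the determinant exceeds~$1$, so the eigenvalues are not real.
This persists for small $\lambda_3>0$.

\smallskip
\emph{Case 2: $\nu_a(b)\,\nu_b(a)\geq0$ for all smooth $a,b$.}
We first observe that for smooth $a,b$,
\begin{equation}\label{eq:strict}
\nu_a(b)<0\ \Longrightarrow\ \nu_b(a)<0 .
\end{equation}
Indeed, every smooth $a'$ near $a$ has $\nu_{a'}(b)<0$, hence $\nu_b(a')\leq0$.
So the nonzero form $\nu_b$ is nonpositive in a neighborhood of~$a$, and it cannot vanish at~$a$.

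We now suppose that no triple satisfies (a)--(c), and show that the norm is Euclidean.
Let $b$ be smooth, and let $c$ be a unit vector with $\nu_b(c)=0$.
Choose smooth vectors $b_1$ near $c$ and $b_2$ near $-c$, both in the half-plane $\{\nu_b<0\}$, with $\|b_1+b_2\|<1$.
Then $0$ is interior to the triangle $b_1b_2b$.
We have $J_{12}=\nu_1(b_1+b_2)-1<0$ and likewise $J_{21}<0$.
By~\eqref{eq:strict}, $\nu_1(b)$ and $\nu_2(b)$ are negative.
Using~\eqref{eq:strict} again, every smooth $b_3$ near $b$ gives a triple with $J_{kl}<0$ for all $k\neq l$, which satisfies (a) and (b).
By Claim~\ref{claim:cycle}, all these triples have $\Pi=\Pi'$.

Define a bilinear form $\Phi$ on $E$ by
$$\Phi(b_1,\cdot)=-J_{21}\,\nu_1,\qquad\Phi(b_2,\cdot)=-J_{12}\,\nu_2 .$$
It is symmetric.
It is also nondegenerate, since its determinant in the basis $(b_1,b_2)$ is $J_{12}J_{21}(1-J_{12}J_{21})>0$.
On this basis, $\Phi(b_3,\cdot)$ takes the values $(-J_{21}J_{13},-J_{12}J_{23})$ and $\nu_3$ takes the values $(J_{31},J_{32})$.
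The equality $\Pi=\Pi'$ says that these pairs are proportional.
Therefore
\begin{equation}\label{eq:normal}
\Phi(b_3,\cdot)=\Phi(b_3,b_3)\,\nu_{b_3}\qquad\text{for all smooth $b_3$ near $b$.}
\end{equation}
So the locally Lipschitz function $u\mapsto\Phi(u,u)/\|u\|^2$ has zero differential almost everywhere near~$b$.
It is thus constant near~$b$, and the constant is nonzero because $\Phi\neq0$.
This shows that $\|\cdot\|^2$ agrees with a quadratic form near every smooth vector.

Suppose that a unit vector $a$ is not smooth, and let $\nu^+\neq\nu^-$ be the one-sided limits at~$a$.
Both equal $1$ at~$a$, so they are independent, and the open cone $\{\nu^+<0<\nu^-\}$ is nonempty.
Let $b$ be a smooth vector in this cone.
The hypothesis of Case~2 gives $\nu_b(a')\leq0$ for smooth $a'$ close to $a$ on one side, and $\nu_b(a')\geq0$ on the other side.
Hence $\nu_b(a)=0$ for every such~$b$.
Fix one of them, with its form~$\Phi$.
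By~\eqref{eq:normal}, $\Phi(b_3,a)=0$ for all smooth $b_3$ near it, which contradicts nondegeneracy.

So all unit vectors are smooth, and $\|\cdot\|^2$ is locally a quadratic form on the connected set $E\setminus\{0\}$.
Quadratic forms that agree on an open set are equal.
Hence the norm is Euclidean, a contradiction.
\end{proof}

\begin{cor}\label{cor:rotation}
For $b_1,b_2,b_3$ as in Proposition~\ref{prop:triple}, there are positive $\lambda_1,\lambda_2,\lambda_3$ and an integer $L\geq5$ such that $A_\lambda$ has eigenvalues $\exp(\pm2\pi\mathrm{i}/L)$ and the form $\psi=\sum_k\lambda_k\nu_k$ is nonzero.
\end{cor}

\begin{proof}
Scale the vector in (c) so that the trace is~$1$; the determinant then exceeds $1/4$.
Move $\lambda$ along a segment to $(1,0,0)$, where the determinant is~$0$.
For every large~$L$, the determinant equals $1/(4\cos^2(2\pi/L))$ at some interior point.
The form $\psi$ varies affinely and ends at $\nu_1\neq0$, so it vanishes at one point at most.
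Choose $L$ so as to avoid this point, and multiply $\lambda$ by $2\cos(2\pi/L)$.
\end{proof}

\section{Construction of a wave}\label{sec:construction}

This section proves the following statement.

\begin{prop}\label{prop:exists}
For some lattice $\Gamma$ of $E$, there is a wave with nonzero velocity on $E/\Gamma$.
\end{prop}

The wave has a small \emph{wheel} of light agents near~$0$, from which three \emph{arms} extend in the directions~$b_k$.
Each arm starts with a ladder of agents at distance about $1$ from the wheel.
A wheel agent at $\eps u$ sees a part of the $k$-th ladder whose mass is an affine function of $\nu_k(u)$, and this sends it close to $\eps A_\lambda u$.
The wheel therefore turns while hardly changing as a set.
Each ladder is kept from collapsing by a second ladder one unit further out.
The three arms meet again at a \emph{hub}, where their tensions cancel.
We first build an approximate wave $\xt$, and then correct it.

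\subsection*{The positions}
Take $b_k$, $\lambda_k$, $L$ and $\psi$ from Corollary~\ref{cor:rotation}, and write $A=A_\lambda$.
Fix $u_0\neq0$ and let $u_p=A^pu_0$ for $p\in\IZ/L\IZ$.
These vectors span~$E$, and $\sum_pu_p=0$.
By (a), there are $\alpha_k>0$ with
$$\sum_k\alpha_k=1,\qquad\sum_k\alpha_kb_k=0 .$$
Choose $c>0$ so that $g_k(z)=\lambda_kz+c\alpha_k$ is positive at $z=\nu_k(u_p)$ for all $k$ and~$p$.
Then
\begin{equation}\label{eq:turn}
\sum_kg_k(\nu_k(u_p))\,b_k=u_{p+1}.
\end{equation}
Choose $a>\max_kc\alpha_k/\lambda_k$ and $\kappa\geq\max_k\lambda_k/\alpha_k$.
Let $\theta_k=\lambda_k/(\alpha_k+\lambda_k)$ and $\beta=\min_{k\neq l}\|b_k-b_l\|>1$.
Choose $h<1$ so close to $1$ that, with $h_k'=h\lambda_k/(\kappa\alpha_k)\leq h$,
\begin{equation}\label{eq:h}
h\beta>1,\qquad h>\theta_k,\qquad h+h_k'>1\qquad(k=1,2,3).
\end{equation}
Finally, $N$ is a large integer and $\eps>0$ is small.
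All asymptotic notation refers to $\eps\to0$ with the other parameters fixed.

The wheel consists of $L$ agents $p\in\IZ/L\IZ$, placed at $\eps u_p$.
We now describe arm~$k$, dropping the index~$k$.
Let $z_1<\dots<z_q$ be the distinct values of $\nu(u_p)$, and let $z_0=-c\alpha/\lambda$ be the zero of~$g$.
Put $s_0=-a$ and $s_j=(z_{j-1}+z_j)/2$ for $1\leq j\leq q$, so that
$$s_0<z_0<s_1<z_1<\dots<s_q<z_q .$$
The arm contains \emph{blocks} $B_0,\dots,B_N$.
Each block has one heavy agent, its \emph{pin}, and the first two blocks also have \emph{rungs}.
$$\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l|l}
\text{block}&\text{agent}&\text{position}&\text{mass}\\\hline
B_0&\text{pin, numbered }0&(1+\eps s_0)\,b&\alpha\\
&\text{rung }j,\ 1\leq j\leq q&(1+\eps s_j)\,b&\eps\lambda(z_j-z_{j-1})\\\hline
B_1&\text{rung }j,\ 0\leq j<q&(2+\eps z_j)\,b&\eps\alpha(s_{j+1}-s_j)\\
&\text{pin, numbered }q&(2+\eps z_q)\,b&\lambda\\\hline
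B_l,\ 2\leq l\leq N&\text{pin}&(2+h+h'+2h(l-2))\,b&\kappa\alpha
\end{array}$$
For $1\leq l\leq N$, the arm also has a \emph{connector} $C_l$, placed at the center of mass of $B_{l-1}\cup B_l$.

Let $\ell_k=2+h_k'+2h(N-1)$, so that $\ell_kb_k$ lies at distance $h$ beyond the last pin of arm~$k$.
Let $\Gamma$ be generated by $\ell_1b_1-\ell_3b_3$ and $\ell_2b_2-\ell_3b_3$.
The three points $\ell_kb_k$ coincide in $E/\Gamma$, and there we place one last agent, the hub.
This defines $\xt$; see Figure~\ref{fig:arm}.
The permutation $\sigma$ maps wheel agent $p$ to $p+1$ and fixes all other agents.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.9cm]
\draw (0,0)--(4.7,0);
\draw[dotted] (4.7,0)--(5.4,0);
\draw (5.4,0)--(6.6,0);
\foreach \x/\n in {1/$B_0$,2/$B_1$,3.5/$B_2$,5.7/$B_N$}
 \node[circle,fill,inner sep=3pt,label=below:{\n}] at (\x,0) {};
\foreach \x/\n in {0/wheel,1.5/$C_1$,2.9/$C_2$,4.4/$C_3$,6.6/hub}
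 \node[circle,draw,fill=white,inner sep=2pt,label=below:{\n}] at (\x,0) {};
\foreach \x/\n in {0.5/$1$,1.25/$\theta$,1.75/$1-\theta$,2.45/$h$,3.2/$h'$,3.95/$h$,6.15/$h$}
 \node at (\x,0.35) {\small\n};
\end{tikzpicture}
\caption{The sites of one arm and the gaps between them, at $\eps=0$}
\label{fig:arm}
\end{figure}

\begin{lem}\label{lem:graph}
For $N$ large enough, and then $\eps$ small enough, $\sys(\Gamma)>2$ and the links of $\xt$ other than loops are exactly the following:
\begin{enumerate}[(i)]
\item all pairs within the wheel or within a block;
\item $C_l$ with all of $B_{l-1}\cup B_l$, and the hub with the three blocks $B_N$;
\item wheel agent $p$ with agent $j$ of $B_0$, when $s_j<\nu(u_p)$;
\item agent $j$ of $B_0$ with agent $j'$ of $B_1$ in the same arm, when $j'<j$.
\end{enumerate}
Moreover, all the numbers $\|\xt_j+\gamma-\xt_i\|$ differ from $1$ by at least a positive constant times~$\eps$.
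\end{lem}

\begin{proof}
Call \emph{sites} the positions at $\eps=0$ and their translates by~$\Gamma$.
They lie on the segments $\gamma+[0,\ell_kb_k]$.
The translates of the triangle with vertices $\ell_kb_k$ meet only at vertices, and $0$ is interior to this triangle.
So the segments form a honeycomb, meeting only at common endpoints.
After scaling by $1/(2hN)$, it converges as $N\to\infty$ to the honeycomb built in the same way from $b_1,b_2,b_3$.
Hence, for large~$N$, $\sys(\Gamma)>2$ and disjoint segments are at distance more than~$1$.

Two segments with a common endpoint leave it in directions $b_k,b_l$ or $-b_k,-b_l$, with $k\neq l$.
The convex function $s\mapsto\|sb_k-b_l\|$ equals $1$ at $0$ and is at least $\beta>1$ at~$1$, so it is at least $\beta$ on $[1,\infty)$.
By symmetry and scaling, $\|sb_k-s'b_l\|\geq\beta\min(s,s')$ for $s,s'>0$.
The other sites of the two segments are at distance at least $h$ from the common endpoint, and $h\beta>1$.
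It follows that two sites at distance at most $1$ lie on a common segment.

Along a segment, the gaps between consecutive sites are $1,\theta,1-\theta,h,h',h,\dots,h$.
All but the first are less than~$1$.
By~\eqref{eq:h}, any two consecutive gaps add up to more than~$1$, except $\theta+(1-\theta)$.
This gives (i) and (ii), and leaves only two kinds of pairs to examine.
Since $b$ is smooth, the distance in (iii) is
$$\|(1+\eps s_j)b-\eps u_p\|=1+\eps\,(s_j-\nu(u_p))+o(\eps),$$
while the distance in (iv) is $1+\eps(z_{j'}-s_j)$.
The strict interlacing of the $s_j$ and the $z_j$ completes the proof.
\end{proof}

We fix such an~$N$.
By (iii), wheel agent $p$ sees in arm~$k$ the pin of $B_0$, and rungs of total mass $\eps g_k(\nu_k(u_p))$.

\subsection*{The remaining masses}
By (iv), only rungs link $B_0$ to $B_1$.
The total force exerted by $B_1$ on $B_0$ in arm $k$ is therefore $\varphi_kb_k$, with $0\leq\varphi_k=O(\eps^2)$.
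Give each wheel agent the mass $\mu=\omega\eps^2$, and let
$$\tau=L\mu\,\big(1+\eps(c-a)\big).$$
Here $\omega$ is a constant so large that $\tau\alpha_k-\varphi_k\geq\eps^2$ for all $k$ and all small~$\eps$.

The connector $C_l$ exerts opposite total forces on $B_{l-1}$ and $B_l$, since it lies at their center of mass.
The force on $B_{l-1}$ is $b$ times the mass of $C_l$ times a factor that does not depend on this mass and has a positive limit.
We choose the mass of $C_l$ so that this force is $(\tau\alpha-\varphi)b$ if $l=1$, and $\tau\alpha b$ if $l\geq2$.
We give the hub the mass $\tau/(\kappa h)$, so that it exerts the force $\tau\alpha b$ on~$B_N$.
Thus pins have mass $\Theta(1)$, rungs have mass $\Theta(\eps)$, and all other agents have mass $\Theta(\eps^2)$.

The failure of (W2) is measured by the residuals
$$\rho_i=\pi_i\,\big(F_i(\xt)-\xt_{\sigma(i)}\big).$$
Outside the wheel, $\rho_i$ is simply the total force on~$i$.

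\begin{lem}\label{lem:residual}
We have $\rho_i=0$ for the connectors and the hub, $\rho_i=O(\eps^4)$ for the wheel agents, and $\rho_i=O(\eps^3)$ for the rungs.
For every block $B$, we have $\sum_{i\in B}\rho_i=O(\eps^4)$.
\end{lem}

\begin{proof}
A connector lies at the center of mass of its neighbors.
The force on the hub is $-\tau\sum_k\alpha_kb_k=0$.

Arm $k$ exerts on wheel agent $p$ the force
\begin{equation}\label{eq:armforce}
\mu\Big(\alpha_k\big((1-\eps a)b_k-\eps u_p\big)+\eps\,g_k(\nu_k(u_p))\,b_k\Big)+O(\eps^4),
\end{equation}
and forces within the wheel are $O(\eps^5)$.
Summing over $k$ and using~\eqref{eq:turn}, the total force on $p$ is $\mu\eps(u_{p+1}-u_p)+O(\eps^4)$.
The residual $\rho_p$ is this force minus $\pi_p\eps(u_{p+1}-u_p)$, where
\begin{equation}\label{eq:pi}
\pi_p=\mu\,\big(1+\eps c+L\mu+\eps\,\psi(u_p)\big).
\end{equation}
Hence $\rho_p=O(\eps^4)$.

Consider rung $j$ of $B_0$, and divide the forces on it by its mass.
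Its pin contributes $-\eps\alpha(s_j-s_0)b$.
The rungs of $B_1$ that it sees have total mass $\eps\alpha(s_j-s_0)$ and relative positions $b+O(\eps)$.
These two contributions cancel up to $O(\eps^2)$.
Its other neighbors have mass $O(\eps^2)$, or else have mass $O(\eps)$ and lie at distance $O(\eps)$.
So its residual is $O(\eps^3)$.
The same holds for rung $j$ of~$B_1$: its pin contributes $\eps\lambda(z_q-z_j)b$, and the rungs of $B_0$ that it sees have total mass $\eps\lambda(z_q-z_j)$ and relative positions $-b+O(\eps)$.

Forces within a block cancel in the sum over that block.
By the choice of masses, every block receives the force $\tau\alpha b$ from the side of the hub, and every block other than $B_0$ receives $-\tau\alpha b$ from the other side.
The force exerted by the wheel on $B_0$ is minus the sum of~\eqref{eq:armforce} over~$p$.
Since $\sum_pu_p=0$, it equals
$$-L\mu\alpha\,(1-\eps a+\eps c)\,b+O(\eps^4)=-\tau\alpha b+O(\eps^4).\qedhere$$
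\end{proof}

\subsection*{The correction}
The influence graph of $\xt$ is connected.
By Lemma~\ref{lem:linear}, there are unique $e_i,v\in E$, with $e_{i_0}=0$ for a chosen agent~$i_0$, such that
\begin{equation}\label{eq:correction}
\sum_{j\sim i}m_im_j\,(e_{\sigma(i)}-e_j)=\rho_i-\pi_iv\qquad\text{for all }i.
\end{equation}
This system degenerates as $\eps\to0$, so the size of $e$ requires an estimate.

\begin{lem}\label{lem:correction}
We have $e_i=O(\eps^{3/2})$ for every agent~$i$.
\end{lem}

\begin{proof}
We treat one coordinate at a time, so that $e_i$, $v$ and $\rho_i$ are real numbers.
Let
$$M=\max_i|e_i|,\qquad S=\sum_i\sum_{j\sim i}m_im_j\,(e_{\sigma(i)}-e_j)^2 .$$
Pins are fixed by~$\sigma$.
So if $i$ is a pin and $j\sim i$, then $|e_i-e_j|\leq\sqrt{S/(m_im_j)}$.
The links that contain a pin already connect all the agents, whose number does not depend on~$\eps$.
Therefore
\begin{equation}\label{eq:coercive}
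M=O(\eps^{-1}\sqrt S),\qquad\text{and}\qquad|e_i-e_j|=O(\eps^{-1/2}\sqrt S)\ \text{ for a rung $j$ and its pin $i$.}
\end{equation}

By~\eqref{eq:pi}, $\pi_{\sigma(i)}-\pi_i=O(\eps^3)$ for all~$i$.
Also $\sum_i\pi_i=\Theta(1)$.
Summing~\eqref{eq:correction} over $i$ and applying Lemma~\ref{lem:residual} gives
\begin{equation}\label{eq:vbound}
v\sum_i\pi_i=\sum_i\rho_i+\sum_i(\pi_{\sigma(i)}-\pi_i)\,e_{\sigma(i)}=O(\eps^4+\eps^3M).
\end{equation}
Next, the identity $(y-y')^2=2y(y-y')+y'^2-y^2$ and~\eqref{eq:correction} give
$$S=2\sum_ie_{\sigma(i)}\rho_i-2v\sum_i\pi_ie_{\sigma(i)}+\sum_i(\pi_{\sigma(i)}-\pi_i)\,e_{\sigma(i)}^2 .$$
By~\eqref{eq:vbound}, the last two terms are $O(\eps^4M+\eps^3M^2)$.
In the first sum, the agents outside the blocks contribute $O(\eps^4M)$, and a block $B$ with pin $i$ contributes
$$e_i\sum_{j\in B}\rho_j+\sum_{j\in B\setminus\{i\}}(e_j-e_i)\,\rho_j=O\big(\eps^4M+\eps^{5/2}\sqrt S\big).$$
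With~\eqref{eq:coercive} we obtain $S=O(\eps^{5/2}\sqrt S+\eps S)$.
Hence $S=O(\eps^5)$ and $M=O(\eps^{3/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
Let $x=\xt+e$.
Since $e=o(\eps)$, Lemma~\ref{lem:graph} shows that for small $\eps$ the configuration $x$ has the same links and shifts as~$\xt$, and satisfies (W3).
Thus $F(x)=F(\xt)+Pe$, and~\eqref{eq:correction} is exactly (W2).
Condition (W1) is clear, so $x$ is a wave.

It remains to show that $v\neq0$.
By~\eqref{eq:momentum} and (W2), $v\sum_i\pi_i=-\sum_p\pi_p(x_{p+1}-x_p)$, the last sum being over the wheel.
The part of~\eqref{eq:pi} that does not depend on $p$ contributes nothing to it.
As $x_{p+1}-x_p=\eps(A-I)u_p+O(\eps^{3/2})$, we get
$$v\sum_i\pi_i=-\mu\eps^2\big((A-I)w+O(\eps^{1/2})\big),\qquad w=\sum_p\psi(u_p)\,u_p .$$
We have $\psi(w)=\sum_p\psi(u_p)^2>0$, because $\psi\neq0$ and the $u_p$ span~$E$.
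So $w\neq0$.
Since $A-I$ is invertible, $v\neq0$ for small~$\eps$.
\end{proof}

\section{Non-convergence of the HK dynamics on the torus}\label{sec:conclusion}

So far we have one wave, with real masses, on one two-dimensional torus.
To reach an arbitrary large torus, we show that it covers a small deformation of any given one.

\begin{lem}\label{lem:lattice}
Let $U$ be a neighborhood of an invertible $d\times d$ matrix~$G$.
Every lattice $\Lambda$ with $\sys(\Lambda)$ large enough is contained in $G'\IZ^d$ for some invertible $G'\in U$.
\end{lem}

\begin{proof}
Write $|\cdot|$ for the standard Euclidean length.
By Hermite's reduction theorem (see~\cite{Cas}), $\Lambda$ has a basis matrix $V$ whose columns $V_i$ satisfy $\prod_i|V_i|\leq C_d|\det V|$, where $C_d$ depends only on~$d$.
By Cramer's rule and Hadamard's inequality, row $i$ of $V^{-1}$ has length at most $C_d/|V_i|$.
So $V^{-1}=O(1/\sys(\Lambda))$.
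Round the entries of $G^{-1}V$ to get an integer matrix~$Z$.
Then $ZV^{-1}=G^{-1}+O(1/\sys(\Lambda))$.
For large $\sys(\Lambda)$ this matrix has an inverse $G'\in U$, and $V=G'Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $r=1$.
By the Jordan--von Neumann theorem~\cite{JvN}, a non-Euclidean norm violates the parallelogram law.
Its restriction to some plane $E\subseteq\IR^d$ is therefore non-Euclidean.
Take the wave on $E/\Gamma$ given by Proposition~\ref{prop:exists}.
Complete $\Gamma$ to a lattice $G\IZ^d$ by adding $d-2$ vectors that span a complement of~$E$, scaled so that every lattice vector outside $\Gamma$ is at distance more than $2$ from~$E$.
This creates no new link, so we have a wave on $\IR^d/G\IZ^d$.

By Proposition~\ref{prop:persist} and Lemma~\ref{lem:lattice}, there is $R>4$ such that every $\Lambda$ with $\sys(\Lambda)\geq R$ is contained in a lattice $\Gamma'$ that carries a wave with nonzero velocity.
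We lift this wave to $\IR^d/\Lambda$.
For each $\gamma$ in a set of representatives of $\Gamma'/\Lambda$, place a copy of agent $i$ at $x_i+\gamma$, and let $\sigma$ act on the copies with the same~$\gamma$.
Keep one connected component of the influence graph.
It is invariant under $\sigma$ by (W1), and it contains a copy of each agent by (W3).
It is thus a wave on $\IR^d/\Lambda$ with the same velocity.

Normalize its total mass to~$1$, and let $i_0$ be a fixed point of~$\sigma$.
Replace $m_i$ by $\lfloor nm_i\rfloor/n$ for $i\neq i_0$, and give the remaining mass to~$i_0$.
For all large~$n$, Proposition~\ref{prop:persist} gives a wave with these masses and a velocity $v\neq0$.
Splitting each agent into coinciding agents of equal mass yields a wave with $n$ agents of unit mass.
Its trajectory $x(t)$ is given by~\eqref{eq:wave}, so $x_i(t)=tv+O(1)$.
The system~\eqref{eq:linearwave} now has rational coefficients, so a positive integer multiple of $v$ lies in~$\Lambda$.
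Hence $x(t)$ is periodic on the torus.

By (W3) and~\eqref{eq:wave}, there is $\eta>0$ such that the numbers $\|x_j(t)+\gamma-x_i(t)\|$ differ from $1$ by more than $2\eta$ at all times.
Let $y(t)$ be a trajectory with $\max_i\|y_i(0)-x_i(0)\|<\eta$.
If this bound holds at time~$t$, then $y(t)$ and $x(t)$ have the same links and shifts, and
$$y(t+1)-x(t+1)=P(t)\,\big(y(t)-x(t)\big),$$
where $P(t)$ is the stochastic matrix of $x(t)$.
By induction, the bound holds forever.
The matrices $P(t)$ are periodic in~$t$, irreducible, and positive on the diagonal, so their product over a period is primitive.
By the Perron--Frobenius theorem, all the differences $y_i(t)-x_i(t)$ converge exponentially fast to one vector.
Thus $y$ approaches a translate of the periodic orbit~$x$, and $y_i(t)=tv+O(1)$.

Since $v\neq0$, the moves of an agent do not tend to~$0$, so no agent converges on the torus.
For the same reason the periodic orbit is not constant.
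Finally, a link present at two consecutive times keeps its shift, because the two shifts differ by a vector of norm at most $4<\sys(\Lambda)$.
If the influence graph were eventually constant, then~\eqref{eq:momentum} would make $\sum_i\pi_iy_i(t)$ eventually constant, contradicting $v\neq0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
By Proposition~\ref{prop:euclid}, (i) implies (ii) and (iii).
If (i) fails, Theorem~\ref{thm:main} with a small radius gives a system whose moves do not tend to~$0$.
Then (ii) and (iii) both fail.
\end{proof}

For a general norm, Theorem~\ref{thm:main} says nothing about radii close to $\sys(\Lambda)/2$, nor about the least number of agents needed.
We leave both questions open.

\section{A consequence for the HK dynamics in $\IR^d$}\label{sec:unroll}

The HK dynamics in $\IR^d$ is given by~\eqref{eq:hk} with unit masses and without shifts.
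For the Euclidean norm it satisfies the energy inequality~\eqref{eq:descent}, which is the starting point of energy arguments for the freezing time such as~\cite{Mar}.
In~\cite{CFN}, that inequality is carried from the line to the circle by unrolling many periods.
Applied to a wave, the same idea shows that no change of pair potential can rescue it for another norm.

\begin{cor}\label{cor:nopotential}
Let the norm be non-Euclidean, and let $f:\IR^d\to\IR$ be bounded, and constant outside a bounded set.
Put $V(y)=\sum_{i,j}f(y_i-y_j)$.
For all $c,s>0$ there is a finite HK system in $\IR^d$ with
$$V(y(0))-V(y(1))<c\sum_i\|y_i(1)-y_i(0)\|^s .$$
\end{cor}

\begin{proof}
Take a wave with unit masses and $v\neq0$ on some torus $\IR^d/\Lambda$.
Let $y_{i,\gamma}(0)=x_i+\gamma$, where $\gamma$ ranges over the lattice vectors with coordinates in $\{1,\dots,M\}$ in a fixed basis.
Put $y'_{i,\gamma}=x_{\sigma(i)}+\gamma+v$.
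Since $y'$ is a permuted translate of $y(0)$, we have $V(y')=V(y(0))$.

The configurations $y(1)$ and $y'$ agree except at $O(M^{d-1})$ agents near the boundary.
In both, every agent is within distance $1$ of its position in $y(0)$.
Each exceptional agent therefore affects $O(1)$ terms of~$V$, and the left-hand side is $O(M^{d-1})$.
At least one agent of the wave moves, so the right-hand side is $\Theta(M^d)$.
It suffices to take $M$ large.
\end{proof}

\end{document}
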